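# The exact saturation threshold for posterior bounds on divergence time under dependent-site evolutionary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two length $n$ sequences over $q+1$ letters that differ at a fraction $\hat p$ of their sites. Suppose every single-site substitution has a rate in $[1,\kappa]$, where $\kappa>1$, which may depend on the site and its context. Mathews and Schmidler showed that the posterior distribution of the divergence time $T$ concentrates below $O(\hat p\log n)$ when $\hat p\log n$ is small. We determine how far this can be improved in the worst case over models and sequences, for priors such as the exponential and gamma distributions. Let $p^*$ be the smallest positive root of
$$H(p)+p\log(q\kappa)=\log(1+q/\kappa),$$
with $H$ the binary entropy. If $\hat p\le p_0<p^*$ and $n\hat p/\log n\to\infty$, the factor $\log n$ can be removed. At every rational $\hat p\in(p^*,1)$ we construct a model, with context size independent of $n$, for which no maximum likelihood estimate exists and the posterior escapes to infinity. The best asymptotic posterior bound valid for all $\hat p\le p$ is $\frac1{q+\kappa}\log\frac1{p^*-p}+O(1)$ as $p\uparrow p^*$, and $\frac pq\big(1+\frac{4\log\kappa+o(1)}{\log(1/p)}\big)$ as $p\downarrow0$.

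## 1 Introduction

The simplest measure of how long two sequences have been diverging is the $p$-distance $\hat p$, the fraction of sites at which they differ. Under the Jukes–Cantor (JC69) model [1], the maximum likelihood estimate (MLE) of the divergence time $T$ is an explicit function of $\hat p$. It is linear near zero, has a logarithmic pole at $3/4$, and does not exist beyond that point, where the sequences are called *saturated*. When substitution rates depend on sequence context [2–4], there is generally no such formula, and the likelihood is expensive even to approximate [5]. One therefore wants to know which values of $T$ can be excluded using only $\hat p$ and bounds on the rates.

Mihaescu and Steel [6] proved a posterior bound of order $\log n$ for the two-state symmetric model. Mathews and Schmidler [7] treated context-dependent models with bounded rates and obtained a bound of order $\hat p\log n$, provided $\hat p\log n$ is sufficiently small. They removed the logarithm for constant rates and conjectured that it is unnecessary in general. They also noted that saturation makes some restriction on $\hat p$ unavoidable, and that the point of saturation has no analytic expression for a general model. In related work, Dinh and Matsen [8] showed that the likelihood of one branch in a larger tree can have an essentially arbitrary shape, even with independent sites.

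Here we show that the smallest point of saturation over all models with given rate bounds solves a one-line equation. Below this threshold we prove the bound conjectured in [7]. Our main contribution is a pair of constructions showing where improvement must stop. The first shows that the threshold cannot be raised, and identifies the logarithmic pole of the optimal bound. The second gives the first two terms of the optimal bound for closely related sequences. As in [7], the bounds are uniform over models and over observed sequences.

The upper bounds build on the comparison with a birth–death process in [7]. We measure distance from the descendant sequence instead of the ancestor, and use the standard monotonicity argument for spin systems [9]. The constructions use a change of measure familiar from large deviations [10], a bottleneck like that of the mean-field Ising model [11], and a classical spectral formula for birth–death chains [12, 13].

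Section 2 fixes notation and Section 3 states the results. Section 4 reduces the first two theorems to statements about the likelihood. Section 5 proves those statements and the third theorem.

## 2 Notation

Let $\mathscr A$ be an alphabet of size $q+1\ge2$, so that $q=3$ for DNA. Fix $\kappa>1$. Let $\mathcal M_n$ be the set of rate matrices $Q$ on $\mathscr A^n$ such that
$$Q_{z,z'}\in[1,\kappa]\ \text{ if } d_H(z,z')=1,\qquad Q_{z,z'}=0\ \text{ if } d_H(z,z')>1,$$
where $d_H$ is the Hamming distance. These are the models of [7] in which every letter can replace every other, with time measured in units of $1/\gamma_{\min}$ and $\gamma_{\max}/\gamma_{\min}\le\kappa$. The total rate $\gamma(z)=-Q_{z,z}$ lies in $[qn,q\kappa n]$.

A model has *context size* $k$ if the rates at each site depend on at most $k$ other sites. A *homogeneous rule of range $m$* places the sites on a cycle and computes the rates at each site by one common function of the letters within distance $m$.

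An *instance* of length $n$ is a triple $(Q,x,y)$ with $Q\in\mathcal M_n$ and $x\ne y$ in $\mathscr A^n$. Write
$$r=d_H(x,y),\qquad \hat p=r/n,\qquad \mathcal L(t)=(e^{tQ})_{x,y},\qquad \mathcal L^*=\sup_t\mathcal L(t).$$
The limit $\mathcal L(\infty)$ is the stationary probability of $y$. An MLE is a finite maximizer of $\mathcal L$. To *join* instances, we concatenate their sequences and let the blocks evolve independently. This multiplies their likelihoods.

We fix a prior probability density $\eta_0$. We assume that for some $\alpha\ge0$ and every $M<\infty$ there is $c_M>0$ with
$$\eta_0(t)\ge c_Mt^\alpha\qquad(0<t\le M).\tag{1}$$
Exponential and gamma priors qualify. The posterior $\eta(\cdot\mid x,y)$ has density proportional to $\mathcal L\eta_0$.

Call $t$ a *cutoff at level $p$* if $\eta(T>t\mid x,y)\to0$ as $n\to\infty$, uniformly over instances with $\hat p\le p$. Let $T^*(p)\in[0,\infty]$ be the infimum of these cutoffs.

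Let $H(p)=-p\log p-(1-p)\log(1-p)$ and $K(p,w)=p\log\frac pw+(1-p)\log\frac{1-p}{1-w}$. Put
$$\sigma=q+\kappa,\qquad \mu=q/\sigma,\qquad \omega=1-\mu,$$
$$G(p)=K(p,\mu)-2p\log\kappa=\log(1+q/\kappa)-H(p)-p\log(q\kappa).\tag{2}$$
We have $G(0)>0>G(\mu)$ and $G'\le-2\log\kappa$ on $(0,\mu]$. Thus $G$ has a unique zero $p^*$ in $(0,\mu)$. Constants depend only on $q$ and $\kappa$ unless we say otherwise.

## 3 Main Results

Our first result identifies $p^*$ as the saturation threshold.

**Theorem 1.**

*(a) Every instance with $\hat p\le p^*$ has an MLE. For each $p_0<p^*$ there are $c,C>0$ depending on $p_0$, and $C'$ depending also on the prior, with the following property. If $\hat p\le p_0$, then every MLE is at most $C\hat p$, and*
$$\eta(T>t\mid x,y)\le C'n^{\alpha+1}e^{-cn\min(t,1)}\qquad\text{for all }t\ge C\hat p.\tag{3}$$

*(b) For each rational $p\in(p^*,1)$ there is an integer $k$ and, for every multiple $n$ of $k$, an instance with $\hat p=p$ and context size less than $k$ such that*
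$$\mathcal L(t)<\mathcal L(\infty)\qquad\text{for all }t<\infty.$$
*These instances have no MLE. For each fixed $t$, the posterior probability $\eta(T\le t\mid x,y)$ tends to zero exponentially in $n$.*

Taking $t=C\hat p$ in (3) removes the logarithm from [7, Theorem 1]. The bound then vanishes faster than any power of $n$ when $r/\log n\to\infty$, the condition imposed for constant rates in [7, Theorem 2]. The permitted range of $\hat p$ also grows from order $1/\log n$ to any constant below $p^*$. By part (b), no larger threshold is possible.

**Remark 1.** For DNA, $p^*\to3/4$ as $\kappa\downarrow1$, in agreement with JC69. For $\kappa=2$, $10$ and $100$, the threshold is approximately $0.218$, $0.034$ and $0.0023$. A tenfold variation in rates therefore allows sequences that are 96% identical to be saturated. In general, $p^*\sim q/(2\kappa\log\kappa)$ as $\kappa\to\infty$.

**Remark 2.** Site dependence is needed to attain $p^*$. Under independent-site models, even with different rates at each site, an MLE exists on a strictly larger range of $\hat p$ (Appendix A).

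The next two results describe the optimal cutoff at both ends of $(0,p^*)$.

**Theorem 2.** *As $p\uparrow p^*$,*
$$T^*(p)=\frac1{q+\kappa}\log\frac1{p^*-p}+O(1).$$
*For each $p$ near $p^*$, the lower bound is witnessed by a single homogeneous rule of finite range, with $x$ periodic and $y$ constant.*

In particular, $T^*(p)$ is finite if and only if $p<p^*$.

**Theorem 3.** *As $p\downarrow0$,*
$$T^*(p)=\frac pq\left(1+\frac{4\log\kappa+o(1)}{\log(1/p)}\right).$$
*For each small $p$, the lower bound is witnessed by models whose context size does not depend on $n$.*

**Remark 3.** The slowest constant-rate model has MLE $\hat p/q+O(\hat p^2)$. It gives the correct leading constant in Theorem 3, but the worst-case correction has the much larger order $p/\log(1/p)$.

**Remark 4.** Our examples are designed around the observed sequences. Their context sizes depend on $p$, and they are not required to be reversible. We do not determine the thresholds for reversible or nearest-neighbour models, or the exact value of $T^*(p)$ at intermediate $p$.

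## 4 Proofs of Theorems 1 and 2

### 4.1 Overview

Call site $i$ of $z$ a *mismatch* if $z_i\ne y_i$. Two independent-site models play a special role.

- Under $Q^+$, substitutions that remove a mismatch have rate $\kappa$, and all others have rate $1$.
- Under $Q^-$, substitutions that create a mismatch have rate $\kappa$, and all others have rate $1$.

We will see that every likelihood lies between those of $Q^-$ and $Q^+$. At $\hat p=p^*$, the maximum of the former equals the limit of the latter. To attain the threshold, a single time-homogeneous model must therefore behave like $Q^-$ at short times and like $Q^+$ at long times. Our model does this by using the sequence as a clock. It switches to $Q^+$ once mismatches are about as frequent at the initially matched sites as at the initially mismatched ones. The main task is to show that forcing this switch early costs as much probability as it gains.

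Set $\sigma_+=\sigma$, $\mu_+=\mu$, $\sigma_-=1+q\kappa\ge\sigma$ and $\mu_-=q\kappa/\sigma_->\mu$. Define
$$w_\pm(t)=\mu_\pm(1-e^{-\sigma_\pm t}),\qquad u_\pm(t)=1-w_\pm(t),\qquad v_\pm(t)=u_\pm(t)-e^{-\sigma_\pm t}.$$
Under $Q^\pm$, a site matches $y$ at time $t$ with probability $u_\pm(t)$ if it matched initially, and $v_\pm(t)$ otherwise. Note that $v_+=\kappa w_+/q$ and $v_-=w_-/(q\kappa)$.

We use the normalized log-likelihood
$$\ell(t)=\tfrac1n\log\mathcal L(t)-\log\omega.$$
Under $Q^+$ it equals $\psi_t(\hat p)$, where
$$\psi_t(d)=K(d,\mu)-K(d,w_+(t))=d\log(1-e^{-\sigma t})+(1-d)\log\big(1+\tfrac q\kappa e^{-\sigma t}\big).$$
This function is affine in $d$. The two expressions give, respectively,
$$\psi_t(d)\le K(d,\mu),\qquad \psi_t(d)\le\frac{\mu-d}{\omega}e^{-\sigma t}-\frac d2e^{-2\sigma t}\le\frac q\kappa e^{-\sigma t}.\tag{4}$$

Call a function on $\mathscr A^n$ *decreasing* if it depends only on the set of mismatches and does not increase when that set is enlarged.

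**Lemma 1.** *Let $X$ be a Markov chain whose rate matrix lies in $\mathcal M_n$ and may depend measurably on time. For decreasing $f$,*
$$e^{tQ^-}f(z)\le\mathbb E_zf(X_t)\le e^{tQ^+}f(z).$$
*In particular, every instance satisfies*
$$G(\hat p)-K(\hat p,w_-(t))\le\ell(t)\le\psi_t(\hat p),\qquad\ell(\infty)\le0.\tag{5}$$

*Proof.* Since $u_\pm\ge v_\pm$, the functions $e^{sQ^\pm}f$ are decreasing. For any decreasing $\phi$ and $Q\in\mathcal M_n$, termwise comparison gives $Q^-\phi\le Q\phi\le Q^+\phi$. Hence $(e^{(t-s)Q^+}f)(X_s)$ is a supermartingale in $s\in[0,t]$, and $(e^{(t-s)Q^-}f)(X_s)$ is a submartingale. This proves the first claim. For (5), take $f$ to be the indicator of $y$. The left side of (5) is the value of $\ell(t)$ under $Q^-$. ∎

To pass from likelihoods to posteriors, note that the chain can remain at $y$, so $\mathcal L(t+s)\ge e^{-q\kappa ns}\mathcal L(t)$. Integrating over $[t,t+1/n]$ and using (1), we obtain
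$$\eta(T\in S\mid x,y)\le C_M\,n^{\alpha+1}\,\frac{\sup_S\mathcal L}{\mathcal L(t)}\qquad(0<t\le M)\tag{6}$$
for every Borel set $S$. Here $C_M$ depends on $M$ and the prior.

The constructions are summarized in two propositions, proved in Section 5.

**Proposition 4.** *There are $c_1,C_1,\delta_0>0$ with the following property. Let $p\in[p^*/2,p^*]$ be rational, $0<\delta\le\delta_0$ and $\varepsilon>0$. Put*
$$T_\delta=\frac2\sigma\log\frac1{C_1\delta}.$$
*Then both of the following exist for some $m$.*

*(a) A homogeneous rule of range $m$, a time $t_3$, and for every multiple $n$ of $m$ an $m$-periodic $x$ and a constant $y$ with $\hat p=p$, such that*
$$\sup_{t\le T_\delta}\ell(t)\le G(p)+\varepsilon,\qquad\ell(t_3)\ge c_1\delta^2.$$

*(b) An instance of length $m$ with $\hat p=p$ such that*
$$\sup_{t\le T_\delta}\ell(t)\le G(p)+\varepsilon,\qquad\ell(\infty)\ge-\varepsilon.$$

**Proposition 5.** *There is $c_2>0$ such that, for all large $M$, some instance of length $M$ satisfies*
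$$\mathcal L(t)/\mathcal L(\infty)\le1-\exp(-e^{-2c_2M}t)\qquad\text{for all }t\ge0.$$

### 4.2 Proof of Theorem 1

(a) Suppose $\hat p\le p^*$. At the finite time where $w_-(t)=\hat p$, (5) gives $\ell(t)\ge G(\hat p)\ge0\ge\ell(\infty)$. Hence an MLE exists. Moreover, for every $t$,
$$\tfrac1n\log\big(\mathcal L(t)/\mathcal L^*\big)\le-\Delta(\hat p,w_+(t)),\qquad\text{where }\Delta(p,w)=K(p,w)-2p\log\kappa.$$
On $\{p\le w\}$, the function $\Delta$ decreases in $p$ and increases in $w$. Since $\Delta(p_0,\mu)=G(p_0)>0$, we can fix $t_0$ with $w_+(t_0)>p_0$ and $\Delta(p_0,w_+(t_0))>0$. This bounds $\Delta(\hat p,w_+(t))$ away from zero for $\hat p\le p_0$ and $t\ge t_0$.

For $C\hat p\le t\le t_0$, concavity gives $w:=w_+(t)\ge t\,w_+(t_0)/t_0$. So $\xi=\hat p/w$ is uniformly small when $C$ is large. Since $K(p,w)\ge p\log(p/w)+w-p$,
$$\Delta(\hat p,w)\ge w\big(1-\xi\log(e\kappa^2/\xi)\big)\ge w/2.$$
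The two ranges together give
$$\mathcal L(t)\le\mathcal L^*e^{-cn\min(t,1)}\qquad(t\ge C\hat p).\tag{7}$$
Thus every MLE is at most $C\hat p$. Applying (6) at an MLE proves (3).

(b) Fix $\varepsilon>0$ with $p^*+3\varepsilon/c_2<p$. Choose a rational $p'\in[p^*/2,p^*]$ with $G(p')\le\varepsilon/4$, and $\delta\le\delta_0$ with $(q/\kappa)C_1^2\delta^2\le\varepsilon/2$. Apply Proposition 4(b) with $p'$, $\delta$ and $\varepsilon/4$. For $t\ge T_\delta$, (4) and (5) give $\ell(t)\le\varepsilon/2$. The resulting likelihood $\mathcal L_1$ therefore satisfies
$$\log\frac{\mathcal L_1(t)}{\mathcal L_1(\infty)}\le\min\big(\varepsilon m,\;B_0e^{-\beta_0t}\big)\qquad\text{for all }t.$$
The second bound holds for some $B_0,\beta_0>0$ depending on this instance, because a finite irreducible chain converges exponentially.

Join $N$ copies of it with one instance from Proposition 5 of length $M=\lceil2\varepsilon mN/c_2\rceil$. For $t\le e^{c_2M}$, the joint likelihood satisfies
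$$\mathcal L(t)/\mathcal L(\infty)\le e^{\varepsilon mN}e^{-2c_2M}t\le e^{-\varepsilon mN}<1.$$
For $t\ge e^{c_2M}$,
$$\log\big(\mathcal L(t)/\mathcal L(\infty)\big)\le NB_0e^{-\beta_0t}-\exp(-e^{-2c_2M}t).$$
This is negative as soon as $(\beta_0-e^{-2c_2M})e^{c_2M}>\log(NB_0)>0$, which holds for large $N$.

For such $N$ we have $\mathcal L(t)<\mathcal L(\infty)$ for all $t$, at $p$-distance at most $p^*+M/(mN)<p$. A single mismatched site with all rates equal to $1$ has $\mathcal L(t)/\mathcal L(\infty)=1-e^{-(q+1)t}<1$. Joining suitable numbers of copies of these two instances gives an instance, of some length $k$, with the same strict inequality and $\hat p=p$ exactly.

Finally, join $n/k$ copies of this last instance. For fixed $t$, the likelihood of one copy at some finite time strictly exceeds its maximum on $[0,t]$. The posterior statement follows from (6). ∎

### 4.3 Proof of Theorem 2

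Suppose $\hat p\le p<p^*$. By (4) and (5), we have $\ell(t)\le(q/\kappa)e^{-\sigma t}$, whereas $\max\ell\ge G(p)\ge2(p^*-p)\log\kappa$. By Theorem 1(a) and (6), every $t$ with $(q/\kappa)e^{-\sigma t}<2(p^*-p)\log\kappa$ is a cutoff. This is the upper bound.

For the lower bound, put $\Delta_0=p^*-p$ and choose a rational $p'\in[p-\Delta_0,p]$. For $p$ near $p^*$ we have $G(p')\le C_2\Delta_0$, with $C_2$ a constant. Apply Proposition 4(a) at $p'$, with $\varepsilon=C_2\Delta_0$ and $c_1\delta^2=3C_2\Delta_0$. Then
$$\sup_{t\le T_\delta}\mathcal L(t)\le e^{-C_2\Delta_0n}\mathcal L(t_3).$$
By (6), $\eta(T\le T_\delta\mid x,y)\to0$. Hence $T^*(p)\ge T_\delta=\sigma^{-1}\log(1/\Delta_0)-O(1)$. ∎

## 5 Supporting Details

We begin with the construction behind Proposition 4. Fix a rational $p\in[p^*/2,p^*]$, and let $m$ range over integers for which $pm$ is an integer. Consider a block of $m$ sites on which $x$ and $y$ differ exactly on a set $D$ of size $pm$.

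For a state $z$, let $b$ be the frequency of mismatches in $D$, and $a$ their frequency outside $D$. Put
$$d=(1-p)a+pb,\qquad\chi=b-a,\qquad g=\mu-d.$$
The contrast $\chi$ is the clock mentioned in Section 4.1. For a small constant $\rho$ chosen below, define
$$W=\{\chi\le\delta d\},\qquad R=\{g\le\rho\chi\},\qquad U=(W\cup R)^c.$$
We take $\delta<1$ and $\rho<\mu-p^*$, so that $x\in U$ and $y\in W$. On $U$ both $\chi$ and $g$ are positive. On $W$ we have $\chi\le\delta$.

The *block model* uses the rates of $Q^-$ in states of $U$ and those of $Q^+$ elsewhere. More generally, call a chain *admissible* if its rate matrix lies in $\mathcal M_m$, depends measurably on time, and agrees with $Q^-$ in the rows indexed by $U$.

### 5.1 Bounding the Likelihood Before Time $T_\delta$

**Lemma 2.** *The constants $\rho,C_1,\delta_0$ can be chosen so that the following holds. For $\delta\le\delta_0$, $T\le T_\delta$ and $m\ge m_0(\delta)$, every admissible chain satisfies*
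$$\mathbb P_x(X_T=y)\le O\big((1+T)m^2\big)\,\omega^me^{mG(p)}.$$

*Proof.* Let $\tau$ be the hitting time of $W$. The strong Markov property and Lemma 1 give
$$\omega^{-m}\,\mathbb P_x(X_T=y)\le\mathbb E\big[e^{m\psi_{T-\tau}(d(X_\tau))};\ \tau\le T\big].\tag{8}$$
After $\tau$, the chain stays put for time $1/m$ with conditional probability at least $e^{-q\kappa}$. Hence, for $f\ge0$ and $t\ge0$,
$$\mathbb E[f(X_\tau);\ \tau\le t]\le e^{q\kappa}m\int_0^{t+1}\mathbb Ef(X_s)\,ds.\tag{9}$$
We split (8) over three events:

- (i) $g(X_\tau)\le\delta$;
- (ii) $g(X_\tau)>\delta$, and the chain stays in $U$ before $\tau$;
- (iii) $g(X_\tau)>\delta$, and the chain visits $R$ before $\tau$.

*Event (i).* Take $\delta_0\le\mu/2$, so that $d(X_\tau)\ge\mu/2$. With $\xi=e^{-\sigma(T-\tau)}$, (4) gives
$$\psi_{T-\tau}(d(X_\tau))\le\frac{\xi\,g(X_\tau)}\omega-\frac{\mu\xi^2}4\le\frac{\delta^2}{\mu\omega^2}.$$
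The middle expression is nonpositive unless $g(X_\tau)>0$ and $\xi<4\delta/(\mu\omega)$. In that case $b=d+(1-p)\chi\le\mu+\delta$ at $X_\tau$. Also $e^{-\sigma\tau}=e^{-\sigma T}/\xi$ and $e^{-\sigma T}\ge C_1^2\delta^2$, so $\tau\le t_0$, where
$$e^{-\sigma t_0}=C_1^2\mu\omega\delta/4.$$

Under $Q^+$, the frequency $b(X_s)$ is an average of $pm\ge p^*m/2$ independent indicators with mean $\mu+\omega e^{-\sigma s}$. For $s\le t_0+1$, Lemma 1 and Hoeffding's inequality therefore give
$$\mathbb P\big(b(X_s)\le\mu+\delta\big)\le\exp\Big(-p^*m\delta^2\big(\tfrac14C_1^2\mu\omega^2e^{-\sigma}-1\big)^2\Big)\le e^{-m\delta^2/(\mu\omega^2)},$$
provided $C_1$ is a sufficiently large constant. Fix such a $C_1$ and take $\delta_0$ small enough that $t_0,T_\delta>0$. By (9) with $t=\min(t_0,T)$, event (i) contributes at most $1+e^{q\kappa}m(T+1)$.

*Event (ii).* Until it leaves $U$, the chain has the law of the $Q^-$ chain. By (4) and (9), it suffices to bound the expectation $\mathbb E^-f(X_t)$ under $Q^-$, where
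$$f=e^{mK(d,\mu)}\,\mathbf 1\{\chi\le\delta d,\ d\le\mu\}.$$
Fix $t>0$, write $u=u_-(t)$ and $v=v_-(t)$, and put
$$A=u^{1-p}v^p,\qquad B=(1-u)^{1-p}(1-v)^p,\qquad\theta=p(1-p)\log\frac{u(1-v)}{(1-u)v}\ge0.$$
Since $a=d-p\chi$ and $b=d+(1-p)\chi$, a specified set of mismatches has probability
$$\big[u^{1-a}(1-u)^a\big]^{(1-p)m}\big[v^{1-b}(1-v)^b\big]^{pm}=\big(A^{1-d}B^de^{\theta\chi}\big)^m.$$
There are at most $e^{mH(d)}$ sets of size $md$. Consequently
$$\mathbb E^-f(X_t)\le(m+1)\max_{0\le d\le\mu}e^{m\lambda(d)},\qquad\lambda(d)=(1-d)\log\frac A\omega+d\log\frac B\mu+\theta\delta d.$$
The entropy terms have cancelled, leaving an affine function of $d$. We need only check its endpoints.

At $d=0$ we have $\lambda(0)=G(p)-K(p,w_-(t))\le G(p)$. At $d=\mu$,
$$\lambda(\mu)=-I+\theta\delta\mu,\qquad I=(1-p)K(\omega,u)+pK(\omega,v).$$
Since $v<1/\sigma_-<\omega$, we have $I\ge\frac12p^*K(\omega,1/\sigma_-)>0$. Also
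$$\theta\le(1-p)\log\frac1{1-u}+p\log\frac1v\le\frac{I+\log2}{\min(\mu,\omega)}.$$
Thus $\theta=O(I)$ uniformly in $t$ and $p$. For small $\delta_0$ it follows that $\lambda(\mu)\le0\le G(p)$. Event (ii) contributes $O((1+T)m^2)e^{mG(p)}$.

*Event (iii).* Write $j=md$ and, for a constant $0<\varepsilon_0\le\log\kappa$, define
$$\phi(z)=\frac{\kappa^{mg}\,e^{-\varepsilon_0m\chi}}{\binom mj\mu^j\omega^{m-j}}.$$
The usual entropy bounds for binomial coefficients give
$$1\le\phi(z)\,e^{-m[K(d,\mu)+g\log\kappa-\varepsilon_0\chi]}\le m+1.\tag{10}$$
Let $\vartheta=e^{\varepsilon_0/(p(1-p))}$. A jump that increases $j$ multiplies $\phi$ by at most $\vartheta(j+1)/(q(m-j))$. A jump that decreases $j$ multiplies it by at most $\vartheta q(m-j+1)/j$. Other jumps leave it unchanged. On $U$ we have $j<\mu m$, and hence $q(m-j)-j\ge(\kappa-1)\mu m$. Therefore
$$\begin{aligned}
\frac{Q^-\phi}{\phi}&\le\vartheta\big[\kappa(j+1)+q(m-j+1)\big]-q\kappa(m-j)-j\\
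&\le-(\kappa-1)^2\mu m+\sigma+(\vartheta-1)\sigma(m+1).
\end{aligned}$$
Fix $\varepsilon_0$ small enough that this is negative for all large $m$, uniformly in $p\in[p^*/2,p^*]$. Then $\phi(X)$ is a supermartingale during each sojourn in $U$, up to and including the exit jump. Choose $\rho$ so that also $\rho(\omega^{-1}+\log\kappa)\le\varepsilon_0$.

A state of $U$ entered from $R$ has $0<g\le\rho\chi+O(1/m)$. Since $K(d,\mu)\le g^2/(\mu\omega)\le g/\omega$, (10) gives $\phi=O(m)$ there.

On event (iii), the state just before $\tau$ is not in $R$ when $m$ is large, since otherwise $g(X_\tau)\le\rho\delta+O(1/m)<\delta$. So $\tau$ ends a sojourn in $U$ that began with a jump from $R$. At $X_\tau$ we have $g>\delta\ge\chi$, and so $\phi\ge e^{mK(d,\mu)}$ by (10). By (4), $\phi(X_\tau)$ dominates the integrand in (8).

The expected number of sojourns that begin by time $T$ is at most $q\kappa mT$. Applying optional stopping to each sojourn entered from $R$, we find that event (iii) contributes $O(m^2T)$. Since $G(p)\ge0$, the three bounds prove the lemma. ∎

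### 5.2 A Lower Bound by Change of Measure

Fix a starting state $z$ and times $0\le t_1\le t_2<t_3$, and put $s=t_3-t_2$. The *trial process* $Y$ starts at $z$, follows $Q^-$ until $t_1$, and follows $Q^+$ until $t_2$. From $Y_{t_2}$ it follows the $Q^+$ chain conditioned to be at $y$ at time $t_3$. Its sites are independent.

Given $Q\in\mathcal M_n$, call a site *discordant* at time $t$ if its $Q$-rates in state $Y_t$ differ from its $Q^-$-rates when $t<t_1$, or from its $Q^+$-rates when $t\ge t_1$. Let $\beta(t)$ be the largest conditional probability that a site is discordant at time $t$, given its own letter at that time. Let $\bar d(t)$ be the expected mismatch frequency of $Y_t$.

**Lemma 3.** *There is a constant $C_s$, depending only on $s,q,\kappa$, such that*
$$\frac1n\log(e^{t_3Q})_{z,y}\ge\log\omega+\psi_s(\bar d(t_2))-C_s\int_0^{t_3}\beta(t)\,dt.$$

*Proof.* Let $P$ be the path law under $Q$, and $\tilde P$ the law of the trial process without conditioning. The law of $Y$ has density $\mathbf 1\{X_{t_3}=y\}/h(X_{t_2})$ with respect to $\tilde P$, where $h=\omega^ne^{n\psi_s(d)}$. By Jensen's inequality,
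$$\log P(X_{t_3}=y)\ge\mathbb E\log h(Y_{t_2})+\mathbb E\log\frac{dP}{d\tilde P}(Y).$$
The first term equals $n(\log\omega+\psi_s(\bar d(t_2)))$ because $\psi_s$ is affine.

Only discordant sites contribute to the log-likelihood ratio. Each contributes at least $-\log\kappa$ per jump and at least $-q\kappa$ per unit time. Under $Y$, the jump rate of a site depends only on time and on its own letter. Its mean is at most $q\kappa/v_+(s)$, since conditioning multiplies the path density of a site by at most $1/v_+(s)$. So each site makes on average at most $(q\kappa/v_+(s))\int\beta$ jumps while discordant. The lemma holds with $C_s=q\kappa(1+\log\kappa/v_+(s))$. ∎

We also need one property of the conditioned phase. For $0<t<s$, a site is a mismatch at time $t_2+t$ with probability
$$\pi_0=\frac{(1-u_+(t))\,v_+(s-t)}{u_+(s)}\qquad\text{or}\qquad\pi_1=\frac{(1-v_+(t))\,v_+(s-t)}{v_+(s)},$$
according as it matched at $t_2$ or not. Clearly $0<\pi_0\le\pi_1$. With $\bar\chi$ denoting the expected contrast,
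$$(\delta\bar d-\bar\chi)(t_2+t)=\delta\pi_0+(\pi_1-\pi_0)\,(\delta\bar d-\bar\chi)(t_2).\tag{11}$$
Thus, if the means satisfy the inequality defining $W$ at $t_2$, they satisfy it strictly throughout $(t_2,t_3)$.

### 5.3 Proof of Proposition 4

*Part (b).* Use the block model. The upper bound follows from Lemma 2 for large $m$.

Let $\pi$ be the stationary law. In each state all sites follow the same one of $Q^\pm$, so $Q\chi=-\sigma_\pm\chi$. Hence $Q(\chi^2)\le-2\sigma\chi^2+O(1/m)$, and $\mathbb E_\pi\chi^2=O(1/m)$. Letting $t\to\infty$ in Lemma 1 shows that $\pi(d\le\mu/2)$ is at most the corresponding Binomial$(m,\mu)$ probability, which tends to zero. It follows that $\pi(W)\to1$.

Fix $s>0$ and apply Lemma 3 with $t_1=t_2=0$ and $z\in W$. No site is discordant while $Y_t\in W$. By (11) and Hoeffding's inequality, $\beta(t)\to0$ for each $t\in(0,s)$, uniformly in $z$. Here we use that conditioning on one letter changes the mean frequencies by $O(1/m)$. Consequently
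$$\pi(y)\ge\pi(W)\min_{z\in W}(e^{sQ})_{z,y}\ge v_+(s)^me^{-o(m)}.$$
Since $v_+(s)\to\omega$ as $s\to\infty$, we obtain $\ell(\infty)\ge-\varepsilon$ for large $m$.

*Part (a): the rule.* Choose $D\subset\mathbb Z/m\mathbb Z$ of size $pm$ such that
$$\big|\,|D\cap(D+j)|-p^2m\,\big|\le m^{2/3}\qquad\text{for all }j\ne0.\tag{12}$$
Such a set exists for large $m$. Indeed, if each residue is included independently with probability $p$, then the size is $pm$ with probability at least $1/(m+1)$. By the bounded differences inequality, (12) fails with probability at most $2me^{-m^{1/3}/2}$.

On a cycle whose length $n$ is divisible by $m$, let $y$ be constant. Let $x$ have a second fixed letter at sites with residue in $D$, and agree with $y$ elsewhere. Each window of $m$ consecutive sites contains every residue once. For each window and each shift $D+j$, we can therefore compute $(d,\chi)$ with $D+j$ in place of $D$.

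Give site $i$ the rates of $Q^-$ if some window containing $i$, with some shift, satisfies the inequalities defining $U$. Otherwise give it the rates of $Q^+$. Since all shifts are used, this is a homogeneous rule of range $m$.

*The upper bound.* On one block, let $F_t$ solve the Lipschitz differential equation
$$\partial_tF_t(z)=\max_{Q'}(Q'F_t)(z),\qquad F_0=\mathbf 1_{\{y\}},$$
where $Q'$ ranges over members of $\mathcal M_m$ that agree with $Q^-$ on $U$. A maximizer $Q'_t$ is obtained, in rows outside $U$, by giving rate $\kappa$ exactly to the jumps that increase $F_t$. Running $Q'_{T-t}$ at time $t$ gives an admissible chain with $\mathbb P_z(X_T=y)=F_T(z)$. Thus $F_T\ge0$, and Lemma 2 bounds $F_T$ at one period of $x$.

Cut the cycle into $n/m$ periods, and let $\Pi_t$ be the product of $F_t$ over them. If the state of a period lies in $U$, all its sites use $Q^-$, whatever the other letters are. Hence $Q\Pi_t\le\partial_t\Pi_t$, so $\Pi_{T-t}(X_t)$ is a supermartingale and $\mathcal L(T)\le\Pi_T(x)$. For large $m$, this gives $\ell(T)\le G(p)+\varepsilon$ for all $T\le T_\delta$ and all multiples $n$ of $m$.

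*The lower bound.* Start the trial process at $x$. The means $\bar d$, $\bar g=\mu-\bar d$ and $\bar\chi$ for the unshifted pattern $D$ are the same in every window, and do not depend on $m$ or $n$. In the first phase,
$$\bar\chi=e^{-\sigma_-t},\qquad\bar g=(\mu_--p)\bar\chi-(\mu_--\mu).$$
The ratio $\bar g/\bar\chi$ decreases strictly from $\mu-p>\rho$, and equals $\rho$ at some time $t_c$. Take $\delta_0<\mu_--\mu$. Then $\bar\chi>\delta$ as long as $\bar g>0$. So the means lie strictly inside the region defining $U$ for $t<t_c$.

Choose $t_1$ slightly larger than $t_c$, so that $\rho'=\bar g(t_1)/\bar\chi(t_1)$ lies in $(0,\rho)$. In the second phase, $\bar g$ and $\bar\chi$ both decay at rate $\sigma$, so the means stay strictly inside $R$. Let $t_2$ be the time at which $\bar\chi=\delta\bar d$. Then $\bar d(t_2)=\mu/(1+\rho'\delta)$.

Put $d_0=\mu/(1+\rho\delta)$, define $s$ by $w_+(s)=d_0$, and set $t_3=t_2+s$. By (11), the means lie strictly inside $W$ during $(t_2,t_3)$.

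For shifts $j\ne0$, (12) shows that the mean contrast tends to zero as $m\to\infty$, uniformly in $j$. Since $\bar d(t)>0$, these means lie strictly inside $W$ for each fixed $t<t_3$ and large $m$.

The rates at a site involve at most $m^2$ pairs of a window and a shift. Hoeffding's inequality and a union bound now give $\beta(t)\to0$ for each $t\in(0,t_3)\setminus[t_c,t_1]$, uniformly in $n$. By Lemma 3 and dominated convergence,
$$\ell(t_3)\ge\psi_s\Big(\frac\mu{1+\rho'\delta}\Big)-C_s(t_1-t_c)-o(1)\qquad(m\to\infty).$$
As $t_1\downarrow t_c$, the value of $s$ stays fixed and the first two terms together tend to
$$\psi_s(d_0)=K(d_0,\mu)\ge2(\mu-d_0)^2>\tfrac12(\mu\rho\delta)^2,$$
where we used Pinsker's inequality. Take $c_1=(\mu\rho)^2/2$, fix $t_1$ close to $t_c$, and then take $m$ large. ∎

### 5.4 Proof of Proposition 5

Let $x$ and $y$ differ at all $M$ sites, and put $j_0=\lfloor qM/(q+1)\rfloor$. Use $Q^+$ when the number $j$ of mismatches is at most $j_0$, and $Q^-$ otherwise. Then $j$ is a birth–death chain. Its stationary law $\nu$ satisfies
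$$\frac{\nu(j+1)}{\nu(j)}=\kappa^{\operatorname{sign}(j-j_0)}\,\frac{q(M-j)}{j+1}.$$
For a small constant $c'>0$ and large $M$, the last fraction lies in $[\kappa^{-1/2},\kappa^{1/2}]$ whenever $|j-j_0|\le c'M$. Thus $\nu$ grows geometrically on both sides of $j_0$, and $\nu(j_0)$ is exponentially small compared with both $\nu(j\le j_0)$ and $\nu(j>j_0)$.

Let $0<\lambda_1\le\dots\le\lambda_M$ be the nonzero eigenvalues of the negative of its rate matrix. Using $\mathbf 1\{j\le j_0\}$ in the variational formula for the spectral gap gives, for some $c_2>0$ and large $M$,
$$\lambda_1\le\frac{q\kappa M\,\nu(j_0)}{\nu(j\le j_0)\,\nu(j>j_0)}\le e^{-2c_2M}.$$
The likelihood is the transition probability from $M$ to $0$. Cramer's rule for the corner entry of the inverse of a tridiagonal matrix gives the classical formula (see [12, 13])
$$\int_0^\infty e^{-st}\mathcal L(t)\,dt=\frac{\mathcal L(\infty)}s\prod_{i=1}^M\frac{\lambda_i}{s+\lambda_i}.$$
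So $\mathcal L(t)/\mathcal L(\infty)$ is the distribution function of a sum of independent exponential variables with rates $\lambda_i$. It is therefore at most $1-e^{-\lambda_1t}$. ∎

### 5.5 Proof of Theorem 3

We control the number of jumps beyond the $r$ required ones, a distinction also used in [5]. Let $N$ be the number of jumps by time $t$, and let $\mathbb E_t$ denote expectation conditional on $X_t=y$. The probability that the states visited by time $t$ are exactly $z_0,\dots,z_N$ is
$$t^N\prod_{i<N}Q_{z_i,z_{i+1}}\int_{s_i\ge0,\ \sum s_i=1}e^{-t\sum_is_i\gamma(z_i)}\,ds_1\cdots ds_N\ \le\ e^{-qnt}\frac{(\kappa t)^N}{N!}.\tag{13}$$
Summing over paths from $x$ to $y$ and differentiating gives the score identity
$$t(\log\mathcal L)'(t)=\mathbb E_t\Big[N-\int_0^t\gamma(X_s)\,ds\Big].\tag{14}$$
Let $P_N$ be the number of such paths with $N$ jumps. Its exponential generating function factors over sites:
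$$\sum_NP_N\frac{\xi^N}{N!}=f_0(\xi)^{n-r}f_1(\xi)^r,\tag{15}$$
where, as $\xi\to0$,
$$f_0=\frac{e^{q\xi}+qe^{-\xi}}{q+1}=1+\frac q2\xi^2+O(\xi^3),\qquad f_1=\frac{e^{q\xi}-e^{-\xi}}{q+1}=\xi\Big(1+\frac{q-1}2\xi+O(\xi^2)\Big).$$
Write $\Lambda=\log(1/p)$ and fix $\varepsilon>0$. Let $C\ge2$ be valid in (7) for $p_0=p^*/2$. Asymptotic notation in this subsection refers to $p\downarrow0$.

*Upper bound.* Consider an instance with $r\le pn$, and a time $t\in[p/q,Cp]$ such that
$$\mathcal L(t)\ge e^{-pn/\Lambda}\mathcal L^*.\tag{16}$$
Put $\xi=\sqrt p/\Lambda$ and $\zeta=\xi/(\kappa t)$, so that $\log\zeta=(\frac12+o(1))\Lambda$. By (13) and (15),
$$\mathcal L(t)\,\mathbb E_t\zeta^{N-r}\le e^{-qnt}(\kappa t)^re^{O(n\xi^2+r\xi)}\le\Big(\frac{\kappa\hat p}{eq}\Big)^re^{o(pn)}.$$
By (5),
$$\mathcal L^*\ge(1-\hat p)^{n-r}\Big(\frac{\hat p}{q\kappa}\Big)^r\ge\Big(\frac{\hat p}{eq\kappa}\Big)^r.$$
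Jensen's inequality now gives, uniformly in the instance and in $t$,
$$\mathbb E_tN\le r+\frac{2r\log\kappa+o(pn)}{\log\zeta}\le pn\Big(1+\frac{4\log\kappa+o(1)}\Lambda\Big).$$

Let $t_\varepsilon=\frac pq\big(1+(4\log\kappa+\varepsilon)/\Lambda\big)$. For small $p$, (14) and $\gamma\ge qn$ show that $(\log\mathcal L)'\le-\varepsilon n/(2C\Lambda)$ at every point of $[t_\varepsilon,Cp]$ where (16) holds. In particular, $\mathcal L$ cannot cross the level in (16) upwards on this interval. So if (16) holds at $t$, it holds throughout $[t_\varepsilon,t]$. Integrating the derivative bound, we get
$$\log\frac{\mathcal L(t)}{\mathcal L^*}\le-pn\min\Big(\frac1\Lambda,\frac{\varepsilon^2}{2Cq\Lambda^2}\Big)\qquad(t_{2\varepsilon}\le t\le Cp).$$
For $t\ge Cp$ we use (7). By (6), $t_{2\varepsilon}$ is a cutoff at level $p$.

*Lower bound: the model.* We make it overwhelmingly likely that the path takes two extra jumps, while its total rate stays close to $qn$. Set
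$$r=\Big\lceil\frac{(1+\varepsilon)\Lambda}{2\log\kappa}\Big\rceil,\qquad n=\lceil r/p\rceil,\qquad h=\lceil\sqrt r\,\rceil.$$
Then $\hat p\le p$ and $n=\kappa^{2r/(1+\varepsilon)+o(r)}$.

Let $D$ be the set of $r$ sites where $x$ and $y$ differ. Call a state a *detour* if it has a mismatch outside $D$. Let $Z$ be the set of states that are not detours and match $y$ at between $h$ and $r-h$ sites of $D$. All rates are $1$, with two exceptions:

- in a detour, substitutions that remove a mismatch in $D$ have rate $\kappa$;
- in a state of $Z$, all substitutions outside $D$ have rate $\kappa$.

Thus $\gamma\le qn+\kappa r$ off $Z$, and $\gamma\ge q\kappa(n-r)$ on $Z$. A path from $x$ to $y$ that avoids $Z$ must visit a detour, and so has $N\ge r+2$.

Put $\Theta=r!/(qn)^r$. There are $q(n-r)\,r!$ paths that first create a mismatch outside $D$, then correct the sites of $D$, and finally undo the first jump. They avoid $Z$ and have rate product $\kappa^r$. Evaluating their probabilities at $t=(r+2)/(qn)$ and using Stirling's formula gives, for a constant $c>0$,
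$$\mathcal L^*\ge c\,\frac{\Theta\kappa^r}{n\sqrt r}.\tag{17}$$

*Paths through $Z$.* Let $t$ be any MLE, so that $t\le Cr/n$ by Theorem 1(a). Note that $e^{-qnt}t^r\le\Theta$. We bound the probability of visiting $Z$ and being at $y$ at time $t$ by dividing the paths into three classes.

1. *Paths with $N\le r+1$.* These visit no detour, use only jumps of rate $1$, and make at least $r-2h$ jumps from states of $Z$. The probability of a path is at most its probability under the jump chain, which is $O((qn)^{-N}\kappa^{2h-r})$. Since $P_r=r!$ and $P_{r+1}=O(r^2\,r!)$, their total is $O(\Theta\kappa^{2h-r})$.

2. *Paths with $N=r+2$ that visit a detour.* There are $(r+2)!\,q(n-r)/2$ of these. If one visits $Z$, then at least $h$ of its jumps in $D$ occur before its detour begins or after it ends. Its rate product is then at most $\kappa^{r-h+2}$. By the formula in (13), their total is $O(\Theta\kappa^{r-h}r^2/n)$.

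3. *All remaining paths.* At $\xi=\kappa t=O(r/n)$, the right side of (15) equals
$$\xi^r\Big(1+\frac{r(q-1)}2\xi+\frac{q(n-r)}2\xi^2+O(r^4/n^2)\Big).$$
The three displayed terms count exactly the first two classes. By (13), the remaining paths have total probability $O(\Theta\kappa^rr^4/n^2)$.

Dividing by (17), the conditional probability of visiting $Z$ is
$$O(\sqrt r\,)\big(n\kappa^{2h-2r}+r^2\kappa^{-h}+r^4/n\big)=o(1/r).$$
Hence $\mathbb E_tN\ge r+2-o(1)$, while
$$\mathbb E_t\int_0^t\gamma(X_s)\,ds\le(qn+\kappa r)t+o(1/r)\,q\kappa nt=qnt+o(1).$$
The left side of (14) vanishes at an MLE. Since $r/n\ge p(1-p/r)$, every MLE therefore satisfies
$$t\ge\frac{r+2-o(1)}{qn}\ge\frac pq\Big(1+\frac{4\log\kappa/(1+\varepsilon)-o(1)}\Lambda\Big).$$

Finally, fix $p$ and join an increasing number of copies of this instance. This preserves $\hat p$, the context size and the set of MLEs. By (6), the posterior mass of $[0,t']$ tends to zero for every $t'$ below the smallest MLE. So $T^*(p)$ obeys the same lower bound. Letting $\varepsilon\downarrow0$ in both bounds completes the proof. ∎

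## Data Availability

No data were used.

## Appendix A Proof of Remark 2

Fix $t$ with $w_-(t)=p^*$, so that $u_-(t)^{1-p^*}v_-(t)^{p^*}=\omega$. For independent sites, $\mathcal L(t)/\mathcal L(\infty)$ is a product of one-site ratios. By Lemma 1, each ratio is at least $u_-(t)/\omega$ if $x_i=y_i$, and at least $v_-(t)/\omega$ otherwise.

Equality would require the stationary probability of $y_i$ to be $\omega$. Balancing the stationary flow through $y_i$ then forces every rate into $y_i$ to be $\kappa$ and every rate out of it to be $1$. But the numerator would then be $u_+(t)>u_-(t)$ or $v_+(t)>v_-(t)$. So equality never holds.

Since $\mathcal M_1$ is compact, each one-site bound improves by a uniform factor $1+c>1$. Therefore
$$\frac{\mathcal L(t)}{\mathcal L(\infty)}\ge\Big[(1+c)\big(v_-(t)/u_-(t)\big)^{\hat p-p^*}\Big]^n.$$
For a sufficiently small constant $c'>0$, this exceeds $1$ whenever $\hat p\le p^*+c'$, and an MLE then exists. ∎
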